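# WHAT DOES AN ANCHOR COST? A SHARP ANALYSIS OF GROUP BASELINES IN TREE-STRUCTURED POLICY GRADIENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A tree policy gradient in the sense of Anonymous (2027) is a pair $(\beta,\alpha)$: a branching kernel, and an anchor map that assigns each edge a baseline group. We ask how far the best such pair can be from the best possible use of the same samples. We first determine, up to absolute constants, the large-budget minimax error of gradient estimation for every profile of value variances. This benchmark allows hindsight branching, learned critics and bias. Against it, the best pair with at most $k$ anchors per path and horizon $L$ loses a worst-case factor

$$\Theta\big(2^{\kappa/2}L^{1/\kappa}/\kappa^2\big),\qquad \kappa=\min\{k,\sqrt{2\log_2L}\}.$$

The loss is $\Theta(L^{1/k})$ for fixed $k$, and $\Theta(2^{\sqrt{2\log_2L}}/\log L)$ with unlimited anchors. It persists when the pair is tuned with full knowledge of the environment. Training each tree on only one window of steps removes it.

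## 1 Introduction

Anonymous (2027) describe tree-structured policy gradients by a kernel $\beta$ and an anchor map $\alpha$, and compute the variance of every previsible pair exactly. Their formula compares members of this family with one another. It does not say whether the family contains a good estimator in an absolute sense.

There is a reason to doubt it. Every change in value after an anchor remains in the advantages of later edges, as noise, until the next anchor. A new anchor needs a fork. All children of that fork are trained on, so each will need fresh anchors of its own. Refreshing the baseline $m$ times therefore multiplies the width of the tree by $2^m$.

For example, let the reward be $\xi_1+\xi_p/\sqrt p$, where $\xi_1,\xi_p$ are random signs chosen at steps $1$ and $p=\sqrt L$. Take a tree of bounded width with one anchor besides the root on each path. If that anchor comes just after step 1, the second sign adds variance of order $1/p$ to about $L$ steps. If it comes after step $p$, the first sign adds variance of order one to $p$ steps. Either choice gives variance of order $\sqrt L$, whereas using both would give a constant.

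We determine how much this effect can cost.

1. **The benchmark.** The minimax product of cost and error, over all procedures, is an explicit dyadic sum of value variances, up to constants (Theorem 3.1).
2. **The price of anchoring.** We find the worst-case loss of the best pair, up to absolute constants, for every horizon and every number of anchors (Theorem 3.2). With unlimited anchors it is smaller than any power of $L$ and larger than any power of $\log L$.
3. **The remedy.** An unbiased estimator with one anchor depth per tree attains the benchmark. It ignores all scores outside a window following the anchor.

## 2 Setup

Logarithms are to base two. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants.

**Instances and profiles** An instance consists of a prompt, a policy, an environment and a bounded terminal reward $r$. States $s_t$ are full histories, and every rollout has $L\ge2$ steps. Let $V$ be the value function, $\delta_t=V(s_t)-V(s_{t-1})$ the value increment, and $\psi_t$ the score of the $t$-th action. We assume $\|\psi_t\|\le1$ and the usual regularity, under which

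$$\mathbb E[\psi_t\mid s_{t-1}]=0,\qquad G:=\nabla_\theta V(s_0)=\sum_{t=1}^L\mathbb E[\delta_t\psi_t].$$

A *profile* is a vector $\nu\in(0,\infty)^L$. The class $\mathcal M(\nu)$ contains all instances, in any parameter dimension, with

$$\mathbb E[\delta_t^2\mid s_{t-1}]\le\nu_t\qquad\text{for all }t\text{ and }s_{t-1}.$$

Write $\nu(D)=\sum_{t\in D}\nu_t$ and $\bar\nu=\sum_t\nu_t$.

**Anchored designs** We use the estimator of Anonymous (2027). Each nonterminal vertex $v$ receives $N_v\ge1$ independent on-policy children. A vertex with at least two children is a fork. The root is a fork, and the anchors form a set of forks containing the root. The design is *previsible*: the law of $N_v$, and whether $v$ is an anchor, depend only on the path to $v$, the latter possibly also on $N_v$.

An edge $e$ is at *step* $|e|=t$ if it joins depths $t-1$ and $t$. Its weight $w(e)$ is the probability that a descent through uniformly chosen children uses it. Its anchor is the last anchor above it. A fork or anchor at depth $a-1$ is said to *act at step* $a$.

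The advantage $\widehat A(e)$ is the $w$-weighted mean reward of the leaves below $e$, minus a baseline. The baseline is the $w$-weighted mean reward of the other leaves below the anchor of $e$. The estimator is

$$\widehat g_{\beta,\alpha}=\sum_e w(e)\widehat A(e)\psi(e).\tag{1}$$

Let $\mathcal D_k$, for $k\in\{1,2,\dots,\infty\}$, contain the designs of finite expected size with at most $k$ anchors on each path. Forks that are not anchors are unrestricted. A design is *depth-only* if its child counts and anchors are fixed functions of depth.

**Work** The cost of a design is its expected number of edges. Following Glynn & Whitt (1992), we measure efficiency by

$$\operatorname{work}(\beta,\alpha)=\operatorname{cost}(\beta)\cdot\mathbb E\|\widehat g_{\beta,\alpha}-G\|^2.$$

The estimator (1) is unbiased (Anonymous, 2027, Theorem 3.2). Averaging independent trees at a large budget $B$ therefore gives mean squared error asymptotic to $\operatorname{work}/B$.

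**General procedures** A *procedure* knows the policy and $\nu$. It repeatedly selects any nonterminal vertex generated so far and samples a new edge from it. It sees all actions, observations and terminal rewards, and eventually outputs an arbitrary vector. Among procedures that sample at most $B$ edges in expectation on each instance of $\mathcal M(\nu)$, the minimax error is

$$\mathcal R_B(\nu)=\inf_{\text{procedures}}\ \sup_{\mathcal M(\nu)}\ \mathbb E\|\widehat g-G\|^2.$$

## 3 Main Results

### 3.1 The benchmark

Group the steps by their distance to the nearer end of the rollout:

$$D_j=\{t:2^j\le\min(t,L+1-t)<2^{j+1}\},\qquad j\ge0.$$

Define

$$\Phi(\nu)=\sum_j\sqrt{2^j\nu(D_j)},\qquad\Lambda(\nu)=L\,\Phi(\nu)^2.\tag{2}$$

**Theorem 3.1** (Minimax error)**.** *For every profile $\nu$:*

*(a) If $B\ge24L(1+\log L)$, an unbiased procedure using at most $B$ edges, on trees of fixed shape, has variance $\lesssim\Lambda(\nu)/B$ throughout $\mathcal M(\nu)$.*

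*(b) If $B\ge5L\bar\nu/\min_t\nu_t$, then $\mathcal R_B(\nu)\ge\Lambda(\nu)/(256B)$.*

Part (a) is proved in Appendix B.1 and part (b) in Appendix D.

### 3.2 The price of anchoring

Theorem 3.1 shows that $\Lambda(\nu)$ is the best work that can be guaranteed. We define the *price of anchoring* as

$$\Gamma(L,k)=\sup_\nu\ \inf_{(\beta,\alpha)\in\mathcal D_k}\ \sup_{\mathcal M(\nu)}\ \frac{\operatorname{work}(\beta,\alpha)}{\Lambda(\nu)}.$$

Set

$$\gamma(x)=\frac{2^{x/2}L^{1/x}}{x^2},\qquad m_0=\sqrt{2\log L},\qquad\kappa=\min(k,m_0).$$

**Theorem 3.2** (Price of anchoring)**.** *For every $L\ge2$ and $1\le k\le\infty$:*

*(a) For every $\nu$, some depth-only design in $\mathcal D_k$ has work $\lesssim\gamma(\kappa)\Lambda(\nu)$ throughout $\mathcal M(\nu)$.*

*(b) There are a profile $\nu$ and a single instance in $\mathcal M(\nu)$ on which every design in $\mathcal D_k$ has work $\gtrsim\gamma(\kappa)\Lambda(\nu)$.*

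*Consequently,*

$$\boxed{\ \Gamma(L,k)\asymp\frac{2^{\kappa/2}L^{1/\kappa}}{\kappa^2},\qquad\Gamma(L,\infty)\asymp\frac{2^{\sqrt{2\log L}}}{\log L}.\ }\tag{3}$$

The proofs are in Appendices B.2 and C. In part (b) the instance is fixed before the design. The bound therefore covers random and state-dependent kernels, including oracle rules that use exact values to place forks and anchors.

### 3.3 Binary rewards and mixed baselines

Call a design *oblivious* if its shape and anchors are drawn independently of the sampled actions and observations.

**Proposition 3.3.** *For oblivious designs, Theorem 3.2(b) holds on an instance with rewards in $\{0,1\}$. For $k=\infty$, it still holds when the baseline of each edge is replaced by any convex combination of rewards not below that edge, with coefficients depending only on the shape.*

Thus the loss survives blending local and global baselines. The proof is in Appendix C.3.

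## 4 Design Implications

### 4.1 How to space anchors

The design in Theorem 3.2(a) has anchors acting at steps $\lceil\tau_i\rceil$, where

$$\tau_1=1,\qquad\tau_{i+1}=\lambda\,2^{i+U}i^2\,\tau_i.\tag{4}$$

Here $\lambda\ge1$ depends only on $L$ and $k$, and $U\in[0,1]$. By Markov's inequality in the proof, a uniformly random $U$ works with probability at least $0.9$, at the expense of a constant. The anchor positions therefore need no knowledge of $\nu$. The profile is used only to add forks that are not anchors in the second half of the rollout.

> **Anchor Spacing Principle**: When every edge is trained on, let the ratio between consecutive anchor depths grow geometrically.

The first few anchors matter most. Root anchoring can lose a factor of order $L$ under every kernel. Two anchors per path reduce the worst case to $\sqrt L$, and three to $L^{1/3}$.

### 4.2 Which edges to train on

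The procedure in Theorem 3.1(a) samples separate trees for each window $[2^j,2^{j+1})$. Their anchors act at step $2^j$, and the sum (1) is restricted to the window. Edges after the window only deliver rewards, so they never need a fresh baseline. The costs of the different anchor depths then add instead of multiplying.

> **Masking Principle**: Train on a branch only until its depth has doubled, and cover later steps with other trees.

### 4.3 When any tree helps

**Proposition 4.1.** *The best worst-case work on $\mathcal M(\nu)$ of independent completions with a leave-one-out baseline is $\asymp L^2\bar\nu$. Let $\eta$ be the fraction of $\bar\nu$ carried by steps with $\min(t,L+1-t)\ge\epsilon L$. Then*

$$\epsilon\eta/2\ \le\ \frac{\Lambda(\nu)}{L^2\bar\nu}\ \lesssim\ \epsilon+\eta.$$

The proof is in Appendix E. Note also that $\Lambda$ is unchanged when the profile is reversed in time.

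> **When trees help**: An unbounded minimax gain is possible exactly when the value variance concentrates near the ends of the rollout. The two ends are equally useful.

This is consistent with the negative result of Anonymous (2027, Proposition 4.5), which concerns late forks and front-loaded *gradient* noise. A reward settled at step 1 keeps multiplying fresh scores, so its gradient noise is spread over the whole rollout.

## 5 Related work

**Tree policy gradients.** The closest work is Anonymous (2027), from which we take the family (1), previsibility and the cost model. That family extends the leave-one-out estimator of Kool et al. (2019). Their Proposition 4.4 gives a local condition for re-anchoring one fork, while Theorem 3.2 optimizes all forks and anchors together. He et al. (2026) show that sibling baselines remove the prefix's contribution to the variance of an advantage. Khomich et al. (2026) derive Neyman-type allocations for local gradient terms. Lee (2026) computes the mean update on trees of fixed shape, and Li (2026) studies the stepwise decomposition of return variance. None of these compares a family of tree estimators with all adaptive procedures.

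**Side rollouts and masks.** Using rollouts only to estimate values goes back at least to the vine method (Schulman et al., 2015), and appears in VinePPO (Kazemnejad et al., 2025). Segment-level credit appears in Guo et al. (2025), and Khomich et al. (2026) use branch-segment masks. Our contribution here is the dyadic schedule, its optimality, and its separation from every previsible estimator of the form (1).

**Lower bounds and splitting.** Huang & Jiang (2020) give a Cramér–Rao bound for policy gradients from ordinary trajectories. Paczolay et al. (2026) prove oracle lower bounds for policy optimization. Neither addresses the cost of a shared prefix. Our late-branching schedule adapts splitting for scalar means (Aristoff, 2018; Kahalé, 2020). The link between information on trees and electrical conductance, and our binary instance, come from the broadcasting literature (Evans et al., 2000). Lemma D.1(b) is a relative of the theorem of Foster (1949).

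## 6 Conclusion

The best anchored tree is always within $L^{o(1)}$ of the minimax benchmark, and (3) gives the exact order of its worst-case loss. Masking reduces that loss to a constant.

Our constants are not optimized, and we report no experiments. Since $\Gamma(L,\infty)$ grows slowly, the bounds for small $k$ are the ones likely to matter at present horizons. The benchmark assumes fixed-length rollouts and a known profile that bounds the variance at every history. Its lower bound uses real-valued rewards. Whether hindsight can beat $\Lambda(\nu)$ when rewards are known to be binary remains open.

## A DEPTH-ONLY TREES

### A.1 A variance bound

Consider a tree with widths $n_0=1,n_1,\dots,n_L$, in which each vertex at depth $t-1$ has $n_t/n_{t-1}$ children. Let $W$ be a set of steps. For each $t\in W$, choose $a(t)\le t$ with $n_{a(t)}\ge2n_{a(t)-1}$, and anchor the edges of step $t$ at depth $a(t)-1$. Let $\widehat g_W$ be the sum (1) restricted to steps in $W$.

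**Lemma A.1.** *On $\mathcal M(\nu)$, we have $\mathbb E\widehat g_W=\sum_{t\in W}\mathbb E[\delta_t\psi_t]$ and*

$$\operatorname{Var}(\widehat g_W)\le12\sum_{t\in W}\sum_{s\ge a(t)}\frac{\nu_s}{n_s}+2\Big(\sum_{t\in W}\sqrt{\nu_t}\Big)^2.$$

*Proof.* Each reward equals $V(s_0)$ plus the increments along its path. Hence $\widehat A(e)=\sum_fc(e,f)\delta_f$, with deterministic coefficients. Here $c(e,f)$ is the fraction of the leaves below $e$ that lie below $f$, minus the corresponding fraction of the baseline leaves.

Fix $e$ at step $t$ and put $a=a(t)$. The coefficient vanishes unless $f$ is below the anchor. At a step $s\ge a$, the remaining edges are of two kinds.

- *Edges comparable with $e$.* If $s\ge t$, there are $n_s/n_t$ of them, each with coefficient $n_t/n_s$. If $s<t$, there is one, with coefficient in $[0,1]$. In both cases the squares sum to at most $n_t/n_s$.
- *Other edges.* There are at most $n_s/n_{a-1}$. The baseline uses at least half of the anchor's leaves, so $|c(e,f)|\le2n_{a-1}/n_s$. The squares sum to at most $4n_{a-1}/n_s\le2n_t/n_s$.

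Therefore

$$S:=\sum_{|e|\in W}\sum_f\frac{c(e,f)^2\nu_{|f|}}{n_{|e|}^2}\le3\sum_{t\in W}\sum_{s\ge a(t)}\frac{\nu_s}{n_s}.$$

Order the edges breadth first. Given all earlier edges, $\delta_e$ and $\psi_e$ are centered, with second moments at most $\nu_{|e|}$ and $1$. Split

$$\widehat g_W=\sum_{|e|\in W}\sum_f\frac{c(e,f)}{n_{|e|}}\,\delta_f\psi_e=X_=+X_<+X_>$$

according to whether $e=f$, $e<f$ or $e>f$. Both $X_<$ and $X_>$ are centered. Martingale orthogonality, applied first to the later index and then to the earlier one, gives $\mathbb E\|X_<\|^2+\mathbb E\|X_>\|^2\le S$.

Since $c(e,e)=1$, the term $X_=$ has the stated mean. By Minkowski's inequality its $L^2$ norm is at most $\sum_{t\in W}\sqrt{\nu_t}$. Finally, $\operatorname{Var}(\widehat g_W)\le2\mathbb E\|X_=\|^2+4S$. □

### A.2 A splitting schedule

Call step $t$ *early* if $t\le(L+1)/2$, and *late* otherwise. Write $\Phi=\Phi(\nu)$. Since $|D_j|\le2^{j+1}$, Cauchy–Schwarz gives

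$$\sum_t\sqrt{\nu_t}\le\sqrt2\,\Phi.\tag{5}$$

**Lemma A.2.** *There are powers of two $1=h_1\le\dots\le h_L$ with $\sum_th_t\le6L$ such that the functions*

$$\rho(\tau)=\sum_{s\ge\tau}\nu_s/h_s,\qquad F(y)=\sqrt{2^y\rho(2^y)}$$

*satisfy $\sum_{j\ge0}F(j)\le7\Phi$ and $\int_0^\infty F(y)\,dy\le10\Phi$.*

*Proof.* Put $z_j=L\sqrt{2^{-j}\nu(D_j)}/\Phi$, so that $\sum_j2^jz_j=L$. Let $h_t=1$ at early steps. At a late step $t\in D_j$, let $h_t$ be the least power of two that is at least $\max(1,\max_{i\ge j}z_i)$. This sequence is nondecreasing. Each $D_j$ has at most $2^j$ late steps, so

$$\sum_th_t\le2L+2\sum_j2^j\sum_{i\ge j}z_i\le6L.$$

Summing over nonempty blocks,

$$\sum_{t\text{ late}}\frac{\nu_t}{h_t}\le\sum_j\frac{\nu(D_j)}{z_j}=\frac{\Phi^2}{L}.$$

Thus $\rho(2^j)\le\sum_{i\ge j}\nu(D_i)+\Phi^2/L$, and

$$F(j)\le\sum_{i\ge j}2^{(j-i)/2}\sqrt{2^i\nu(D_i)}+\Phi\sqrt{2^j/L}.$$

Also $F(j)=0$ when $2^j>L$. Summing the two geometric series gives $\sum_jF(j)\le2\Phi/(1-2^{-1/2})\le7\Phi$. The integral bound follows from $F(y)\le\sqrt2F(\lfloor y\rfloor)$. □

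## B UPPER BOUNDS

### B.1 Masked trees: proof of Theorem 3.1(a)

For $0\le j\le\log L$, let $W_j=[2^j,2^{j+1})\cap\{1,\dots,L\}$. Tree $j$ has widths $h_t$ for $t<2^j$ and $2h_t$ for $t\ge2^j$. It has at most $12L$ edges. With $a(t)=2^j$, Lemma A.1 gives

$$\operatorname{Var}(\widehat g_{W_j})\le u_j^2:=6F(j)^2+2\Big(\sum_{t\in W_j}\sqrt{\nu_t}\Big)^2.$$

By Lemma A.2 and (5), $u:=\sum_ju_j\lesssim\Phi$.

Average $\lceil Bu_j/(24Lu)\rceil$ independent copies of $\widehat g_{W_j}$, and add these averages over $j$. The windows partition the steps, so the result is unbiased. It uses at most $B/2+12L(1+\log L)\le B$ edges. Its variance is at most $24Lu^2/B\lesssim\Lambda(\nu)/B$. □

### B.2 Anchored trees: proof of Theorem 3.2(a)

**A design with $m$ anchors.** Fix an integer $m\ge1$. Define $\tau_1,\dots,\tau_{m+1}$ by (4), with $\lambda=\max(1,8\gamma(m)/2^m)$. Since $(m!)^2\ge(m^2/8)^m$,

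$$\tau_{m+1}\ge\big(\lambda2^{m/2}m^2/8\big)^m\ge L.$$

Use the widths $n_t=2^{\#\{i\le m:\ \tau_i\le t\}}h_t$. Let anchors act at those steps $\lceil\tau_i\rceil$, $i\le m$, that are at most $L$. These steps are distinct and begin with step 1. The design therefore lies in $\mathcal D_m$, and its cost is at most $6\cdot2^mL$.

The $i$-th anchor serves at most $\tau_{i+1}$ steps, and $n_s\ge2^ih_s$ for $s\ge\tau_i$. Lemma A.1 and (5) give

$$\operatorname{Var}(\widehat g_{\beta,\alpha})\le12\sum_{i\le m}\tau_{i+1}2^{-i}\rho(\tau_i)+4\Phi^2\le24\lambda\Big(\sum_{i\le m}iF(\log\tau_i)\Big)^2+4\Phi^2.$$

**Choosing the shift.** Write $\log\tau_i=y_i+(i-1)U$, where $y_i$ does not depend on $U$. Since $y_{i+1}-y_i\ge i$, the intervals $[y_i,y_i+i-1]$ are disjoint. For uniform $U$,

$$\mathbb E_U\sum_{i\le m}iF(\log\tau_i)=F(0)+\sum_{i=2}^m\frac{i}{i-1}\int_{y_i}^{y_i+i-1}F\le27\Phi.$$

Fix a value of $U$ for which the sum is at most $27\Phi$. Throughout $\mathcal M(\nu)$,

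$$\operatorname{work}(\beta,\alpha)\lesssim2^m\lambda\,\Lambda(\nu)\lesssim\big(2^m+\gamma(m)\big)\Lambda(\nu).\tag{6}$$

**Choosing $m$.** Because $\log L=m_0^2/2$,

$$\gamma(x)=x^{-2}\,2^{\,m_0+(m_0-x)^2/(2x)}.\tag{7}$$

In particular, $\gamma$ decreases on $(0,m_0]$. For large $L$, let $m_1=\lfloor m_0-2\log m_0\rfloor$. Then $2^{m_1}\le\gamma(m_0)$, and (7) gives $\gamma(m_1)\lesssim\gamma(m_0)\le\gamma(\kappa)$. Taking $m=\min(k,m_1)$ in (6) proves the claim. For $L$ below an absolute constant, take $m=1$. □

## C LOWER BOUNDS FOR ANCHORED DESIGNS

### C.1 Reduction to one path

Call an instance *padded* if each action contains a uniform sign $x_t$ with two properties. First, $x_t$ is independent of the past and of the rest of its step, and affects neither later steps nor the reward. Second, coordinate $t$ of the score is $x_t/\sqrt2$ at step $t$ and zero at all other steps. The first $L$ coordinates of $G$ then vanish.

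The *spine* $e_1,\dots,e_L$ is a descent through uniformly chosen children. Write $w_t=w(e_t)$, and let $\delta_t$ be the increments along it. Let the anchor of $e_t$ act at step $a(t)$.

For $s\le t$, let $c_{s,t}$ be the fraction of the baseline weight of $e_t$ that lies on leaves not below $e_s$. It is zero for $s<a(t)$. Otherwise, with $w_0=1$,

$$c_{s,t}=\frac{w_{a(t)-1}-w_s}{w_{a(t)-1}-w_t}\in[\tfrac12,1].\tag{8}$$

Set $Z_t=\sum_{s\le t}c_{s,t}\delta_s$.

**Lemma C.1.** *For every previsible design on a padded instance,*

$$\operatorname{cost}(\beta)=\mathbb E\sum_t\frac1{w_t},\qquad\mathbb E\|\widehat g_{\beta,\alpha}-G\|^2\ge\frac12\,\mathbb E\sum_tw_tZ_t^2.$$

*Proof.* Given the tree, the spine uses $e$ with probability $w(e)$. This proves the first identity.

Children are sampled on-policy after their number is fixed. By induction on depth, the weighted mean of $V$ over the descendants of a vertex, at any fixed depth, has conditional mean equal to the value of that vertex.

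Let $\mathcal F_t$ contain the tree through step $t$. For $|e|=t$, it follows that $A(e):=\mathbb E[\widehat A(e)\mid\mathcal F_t]$ is obtained by replacing each reward with the value of its ancestor at depth $t$. The padding signs at step $t$ are independent of one another and of the collection $(w(e),A(e))_{|e|=t}$. By Jensen's inequality, coordinate $t$ of the estimator has second moment at least

$$\frac12\,\mathbb E\Big(\sum_{|e|=t}w(e)A(e)x_e\Big)^2=\frac12\,\mathbb E\sum_{|e|=t}w(e)^2A(e)^2.$$

Now fix the position of $e$ in the ordered tree, and condition on the path through $e$, including its child counts. By previsibility, a side branch leaving this path at depth $d$ has conditional mean value $V(s_d)$. Let $b_d$ be the baseline weight of the branches leaving at depth $d$. Then

$$\mathbb E[A(e)\mid\text{path}]=\sum_{d<t}b_d\big(V(s_t)-V(s_d)\big)=\sum_{s\le t}c_{s,t}\delta_s.$$

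Apply Jensen's inequality again, and use one factor $w(e)$ as the probability that the spine passes through $e$. Summing over $t$ finishes the proof. □

By Cauchy–Schwarz,

$$\operatorname{work}(\beta,\alpha)\ge\tfrac12\big(\mathbb E\sqrt\Pi\big)^2,\qquad\Pi:=\Big(\sum_t\frac1{w_t}\Big)\Big(\sum_tw_tZ_t^2\Big).\tag{9}$$

We will bound $\Pi$ on every possible spine, so its law will not matter.

### C.2 Proof of Theorem 3.2(b)

**The instance.** Suppose first that $m_0\ge5$. Put

$$m=\min(k,\lfloor m_0\rfloor-4),\qquad q=\Big\lfloor\frac{\log L}{m}-\frac{m+1}2\Big\rfloor.$$

We have $q\ge3$, because $(\log L)/m-m/2=(m_0^2-m^2)/(2m)\ge m_0-m\ge4$. Define $p_1=1$ and $p_{j+1}=2^{q+j}p_j$. Then $p_{j+1}\ge16p_j$ and $p_{m+1}\le L$.

The action at step $t$ is a pair of signs $(x_t,\xi_t)$, drawn with probability proportional to $\exp((\theta_tx_t+\theta_{L+t}\xi_t)/\sqrt2)$. We work at $\theta=0$. Observations are trivial, and

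$$r=\sum_{j=1}^m\xi_{p_j}/\sqrt{p_j}.$$

This instance is padded. It belongs to $\mathcal M(\nu)$ for

$$\nu_t=L^{-2}+\sum_{j\le m}\mathbf 1\{t=p_j\}/p_j.$$

The function $\Phi$ is subadditive. Each $p_j$ contributes at most 1 to it, and the constant term contributes at most 3. Hence

$$\Lambda(\nu)\lesssim Lm^2.\tag{10}$$

**An old anchor is costly.** We claim that, for $j\le m$,

$$a(t)\le p_j\le t\quad\Longrightarrow\quad Z_t^2\ge\frac1{36p_j}.\tag{11}$$

Let $i\le j$ be the least index with $p_i\ge a(t)$. By (8),

$$|Z_t|\ge p_i^{-1/2}\Big(\frac12-\sum_{l\ge1}4^{-l}\Big)=\frac{p_i^{-1/2}}6,$$

which proves (11).

Call $j\in\{1,\dots,m\}$ *refreshed* if an anchor on the spine acts at a step in $(p_j,p_{j+1}/2]$.

**Case 1: some index is not refreshed.** Let $j$ be the last such index and put $t^*=p_{j+1}/2$. The interval $(p_j,t^*]$ contains at least $p_{j+1}/4$ steps, and (11) applies to each. Weights decrease along the spine, so

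$$\sum_tw_tZ_t^2\ge w_{t^*}2^{q+j}/144.$$

The $m-j$ later indices supply distinct forks acting in $(t^*,L/2]$. Each at least halves the weight, so

$$\sum_t1/w_t\ge(L/2)\,2^{m-j}/w_{t^*}.$$

Multiplying gives

$$\Pi\ge L2^{q+m}/288\gtrsim Lm^2\gamma(m)\ge Lm^2\gamma(\kappa).$$

**Case 2: every index is refreshed.** Counting the root, the spine has at least $m+1$ anchors. Thus $k>m$, so $m=\lfloor m_0\rfloor-4$ and $\kappa\ge\max(2,m_0-4)$. By (7), $2^m\gtrsim m^2\gamma(\kappa)$. Since $Z_1^2=1$ and $\sum_t1/w_t\ge(L/2)2^m/w_1$, we again get $\Pi\gtrsim Lm^2\gamma(\kappa)$.

Combining the two cases with (9) and (10) proves the claim when $m_0\ge5$.

If $m_0<5$, then $\gamma(\kappa)$ is bounded. Take $r=\xi_1$ and the profile above with $m=1$. Then $\Pi\ge L$ and $\Lambda(\nu)\lesssim L$. □

### C.3 Proof of Proposition 3.3

Keep the steps $p_j$, the profile and the padding signs. Let the $\xi_{p_j}$ now be independent observations, equal to $-1$ with probability $\pi_j$ and to $1$ otherwise. Take $\pi_1=1/2$ and $\pi_j=1/p_j$ for $j\ge2$. Set $r=\frac12(1+\prod_{j\le m}\xi_{p_j})$.

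The only nonzero increments occur at the steps $p_j$. Their conditional variances are

$$\pi_j(1-\pi_j)\prod_{j<i\le m}(1-2\pi_i)^2\in\Big[\frac1{6p_j},\frac1{p_j}\Big],$$

since $\sum_{i\ge2}2/p_i\le1/7$. The instance is therefore in $\mathcal M(\nu)$.

For an oblivious design, condition on the shape, the anchors and the position of the spine. The increments remain orthogonal, so the conditional mean of $Z_t^2$ is $\sum_sc_{s,t}^2\mathbb E\delta_s^2$. By (8), this mean satisfies (11). Use it in place of $Z_t^2$ in (9). The argument of C.2 then applies, with $Z_1^2=1$ replaced by the lower bound $1/6$.

For general baselines, the proof of Lemma C.1 applies conditionally on the shape, with $c_{s,t}$ still defined as the baseline weight not below $e_s$. If no fork on the spine acts in $(s,t]$, then $e_s$ and $e_t$ have the same leaves, so $c_{s,t}=1$. Call $j$ refreshed when any fork on the spine acts in $(p_j,p_{j+1}/2]$, and repeat C.2 with $k=\infty$. □

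## D THE LOWER BOUND FOR ALL PROCEDURES

### D.1 Information in a tree

Take a finite tree with all leaves at depth $L$. Its widths satisfy $n_1\le\dots\le n_L$. Let $\mathbf 1_e$ be the indicator of the leaves below $e$, and define

$$\Sigma=\sum_e\nu_{|e|}\mathbf 1_e\mathbf 1_e^\top,\qquad Q(y)=y^\top\Sigma^{-1}y,\qquad I_t=\sum_{|e|=t}Q(\mathbf 1_e).$$

The matrix $\Sigma$ is positive definite because $\nu_L>0$. For the empty tree, set $I_t=n_t=0$.

**Lemma D.1.**

*(a) $I_1\le\dots\le I_L$, and $Q(\sum_{|e|=t}x_e\mathbf 1_e)\le2I_t$ for all signs $x_e$.*

*(b) $\sum_{t\le d}\nu_tI_t\le n_d$ for every $d$.*

*(c) $I_t\le\sum_{s\ge t}n_sz_s^2/\nu_s$ whenever $\sum_{s\ge t}z_s=1$.*

*Proof.* By the least-norm formula, $Q(y)$ is the minimum of

$$\sum_{e=(u,v)}(\varphi(v)-\varphi(u))^2/\nu_{|e|}$$

over functions $\varphi$ that vanish at the root and equal $y$ on the leaves.

(a) On each edge, the squared increment of $\max(\varphi,\varphi')$ is at most the sum of those of $\varphi$ and $\varphi'$. Hence $Q(\mathbf 1_{A\cup A'})\le Q(\mathbf 1_A)+Q(\mathbf 1_{A'})$ for sets of leaves $A,A'$. Splitting an edge's leaves among its children gives monotonicity. For the second claim, separate the two signs and use $Q(y-y')\le2Q(y)+2Q(y')$.

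(b) The left side is $\operatorname{tr}(\Sigma^{-1}\Sigma_d)$, where $\Sigma_d$ is the part of $\Sigma$ from steps at most $d$. We have $0\preceq\Sigma_d\preceq\Sigma$. The range of $\Sigma_d$ is spanned by the $n_d$ indicators at step $d$, so the trace is at most $n_d$.

(c) To bound $Q(\mathbf 1_e)$, put increment $z_s$ on every step-$s$ edge at or below $e$, and zero elsewhere. Then sum over $e$. □

**Lemma D.2.** *If positive nondecreasing sequences $(I_t)$ and $(n_t)$ satisfy (b) and (c), then*

$$\Big(\sum_t\frac1{I_t}\Big)\Big(\sum_tn_t\Big)\ge\frac{\Lambda(\nu)}{16}.$$

*Proof.* Let $D_j^-$ and $D_j^+$ be the early and late parts of $D_j$, and put $\Phi^\pm=\sum_j\sqrt{2^j\nu(D_j^\pm)}$. All sums run over $j$ with $D_j$ nonempty.

Monotonicity, together with (b) summed over $d$, gives

$$\sum_t\frac1{I_t}\ge\sum_j\frac{2^{j-1}}{I_{2^j}},\qquad\sum_dn_d\ge\sum_t(L+1-t)\nu_tI_t\ge\frac L2\sum_j\nu(D_j^-)I_{2^j}.$$

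By Cauchy–Schwarz, the product is at least $L(\Phi^-)^2/4$.

Taking $z_s\propto\nu_s/n_s$ in (c) gives $1/I_t\ge\sum_{s\ge t}\nu_s/n_s$. Therefore

$$\sum_t\frac1{I_t}\ge\sum_s\frac{s\nu_s}{n_s}\ge\frac L2\sum_j\frac{\nu(D_j^+)}{n_{L+1-2^j}},\qquad\sum_dn_d\ge\sum_j2^{j-1}n_{L+1-2^j}.$$

The product is thus also at least $L(\Phi^+)^2/4$. Finally, $\max(\Phi^-,\Phi^+)\ge\Phi/2$. □

### D.2 A Gaussian experiment

Let $\mu$ lie in the box $\prod_t[-\sqrt{\nu_t}/2,\sqrt{\nu_t}/2]$. Each new edge $e$ carries an observed uniform sign $x_e$ and a hidden independent standard Gaussian $\zeta_e$. A leaf at depth $L$ reveals the sum of

$$\mu_{|e|}x_e+\tfrac12\sqrt{\nu_{|e|}}\,\zeta_e$$

along its path. Give the $\mu_t$ independent priors with densities proportional to $\cos^2(\pi\mu_t/\sqrt{\nu_t})$. Put $\iota=5/\min_t\nu_t$.

**Lemma D.3.** *Suppose a procedure samples a bounded number of edges, with expectation at most $B$ under this prior. Then*

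$$\mathbb E\|\widehat\mu-\mu\|^2\ge\frac{\Lambda(\nu)}{128(B+\iota\bar\nu L)}.$$

*Proof.* Apply D.1 to the final tree, after deleting the edges that lead to no observed reward.

The density of the transcript is a product of factors free of $\mu$ and of the successive conditional densities of the rewards. The latter are Gaussian, with means affine in $\mu$ and variances free of $\mu$. Their product is the Gaussian density with covariance $\Sigma/4$ and mean $\sum_t\mu_ty_t$, where $y_t=\sum_{|e|=t}x_e\mathbf 1_e$. This holds however the tree was grown. The Fisher information for $\mu_t$ is therefore

$$4\,\mathbb E_\mu Q(y_t)\le8\,\mathbb E_\mu I_t.$$

We use the van Trees inequality (Gill & Levit, 1995). For a regular scalar model with information $J$, and a smooth prior with information $J_0$ whose density vanishes at its endpoints, every estimator has Bayes squared error at least $1/(\mathbb EJ+J_0)$. Here $J_0=4\pi^2/\nu_t\le8\iota$. Apply the inequality conditionally on the other coordinates, and then use Jensen's inequality, to obtain

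$$\mathbb E\|\widehat\mu-\mu\|^2\ge\frac18\sum_t\frac1{\mathbb EI_t+\iota}.$$

Monotonicity, (b) and (c) are homogeneous linear inequalities in $(I,n)$, so they hold for $(\mathbb EI,\mathbb En)$. They also hold for a single chain, which has $I_t=1/\bar\nu$ and $n_t=1$. They therefore hold for $(\mathbb EI_t+\iota,\ \mathbb En_t+\iota\bar\nu)$. Lemma D.2 finishes the proof. □

### D.3 Proof of Theorem 3.1(b)

We approximate the Gaussian experiment within $\mathcal M(\nu)$. Actions are signs $x_t$, drawn with probability proportional to $\exp(\theta_tx_t)$, at $\theta=0$. Observations $o_t$ are uniform on $\{\pm1,\dots,\pm K\}$. Draw once a table of independent standard Gaussians $\zeta(s,i)$, indexed by nonterminal histories $s$ and $1\le i\le K$. Set

$$r=\sum_t\Big(\mu_tx_t+\tfrac12\sqrt{\nu_t}\,\operatorname{sign}(o_t)\,\zeta(s_{t-1},|o_t|)\Big).$$

Each table defines a finite instance. Its increment $\delta_t$ is the $t$-th summand, and $G=\mu$.

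The instance lies in $\mathcal M(\nu)$ if $K^{-1}\sum_i\zeta(s,i)^2\le2$ for every $s$. There are at most $L(4K)^L$ histories, and each fails with probability $\exp(-\Omega(K))$. The condition therefore holds with probability tending to one as $K\to\infty$.

Take a procedure with budget $B$ and worst-case error $R$. Project its output onto the box, which does not increase the error and bounds the loss by $\bar\nu$. Stop it after $N$ edges, with output zero if it has not finished. By Markov's inequality, its error on $\mathcal M(\nu)$ is now at most $R+\bar\nu B/N$.

Until two sampled edges have the same $|o|$, each edge uses a new entry of the table. The transcript can therefore be coupled with the Gaussian experiment, supplemented by uninformative observations, except with probability at most $N^2/K$. For fixed $N$ and $K\to\infty$, the resulting Gaussian procedure has expected cost at most $B+o(1)$ and Bayes error at most $R+\bar\nu B/N+o(1)$.

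Apply Lemma D.3, and let $K\to\infty$ and then $N\to\infty$. This gives

$$R\ge\frac{\Lambda(\nu)}{128(B+\iota\bar\nu L)},$$

which is at least $\Lambda(\nu)/(256B)$ when $B\ge\iota\bar\nu L$. □

## E WHEN ANY TREE HELPS: PROOF OF PROPOSITION 4.1

For two independent completions, Lemma A.1 bounds the variance by $8L\bar\nu$. The work is thus at most $16L^2\bar\nu$.

Conversely, use the policy of C.2 with $r=\sum_t\sqrt{\nu_t}\,\xi_t$. With $n$ completions, each advantage has second moment at least $\bar\nu$ and is independent of the padding signs. Each of the $L$ padding coordinates then has variance at least $\bar\nu/(2n)$. The cost is $nL$, so the work is at least $L^2\bar\nu/2$.

For the bounds on $\Lambda$, first note that

$$\Phi^2\ge\sum_j2^j\nu(D_j)\ge(\epsilon L/2)\,\eta\bar\nu.$$

Next, use $\nu(D_j)\le\bar\nu$ when $2^j<\epsilon L$, and $\nu(D_j)\le\eta\bar\nu$ otherwise. Summing the geometric series gives $\Phi\lesssim\sqrt{\epsilon L\bar\nu}+\sqrt{\eta L\bar\nu}$. □
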